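# On the oracle complexity of derivative-free nonconvex minimization: less than one gradient per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint proved that an $\epsilon$-critical point of a smooth nonconvex function of $n$ variables can be found with $O(n^2\epsilon^{-3/2})$ function values. Later methods reduce the factor $n^2$ to $n^{4/3}$, and a known sparsity pattern reduces it at best to $n$. We give a deterministic algorithm whose factor lies between $n^{3/4}$ and $n^{4/3}$, according to which entries of the Hessian are nonconstant. The algorithm need not be told which entries these are. The factor is $O(n^{3/4})$ when each row contains a bounded number of them, and $O(\min[(nb)^{3/4},n^{5/6}b^{1/2}])$ when they lie in a band of width $b$. A lower bound for Hessians of polylogarithmic bandwidth shows that the exponent $3/4$ is optimal, even for randomized algorithms.

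**Keywords:** oracle complexity, derivative-free optimization, finite differences, sparsity, lower bounds, nonconvex optimization.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is bounded below, has a Lipschitz continuous Hessian and need not be convex. Only values of $f$ are available. The question is how many of them are needed to find a point satisfying $\|\nabla f(x)\|\le\epsilon$.

With exact derivatives, cubic regularization finds such a point in $O(\epsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006). Cartis, Gould and Toint (2010, Theorem 4.7) preserved this order with finite differences, at a cost of $O(n^2\epsilon^{-3/2})$ function values. Doikov and Grapiglia (2025) lowered the factor $n^2$ to $n^{3/2}$ by reusing Hessians, following Doikov, Chayti and Jaggi (2023). Adil, Bullins, Sidford and Zhang (2025) combined reuse with acceleration. Chen, Liu, Luo and Zhang (2026) removed their logarithmic factors, showing that the equivalent of $O(q+q^{1/3}\epsilon^{-3/2})$ gradients suffices when a Hessian costs as much as $q$ gradients (see also Mokhtari and Patitucci, 2026). For gradient oracles, the resulting factor $n^{1/3}$ is optimal (Wu et al., 2026).

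If each gradient is charged $O(n)$ function values, these results give a factor $n^{4/3}$ in general. They give $nq^{1/3}$ when the Hessian has at most $q$ nonzeros per row in known positions. We take these factors as the state of the art.

Sparsity has long been used to make Hessian approximations cheaper (Powell and Toint, 1979; Bandeira, Scheinberg and Vicente, 2012). Cartis et al. (2010) already observed that it can bring their factor down to a multiple of $n$. None of the bounds above goes below $n$, because every iteration estimates a full gradient. Methods that do go below it rely on other features, such as separate access to element functions (Porcelli and Toint, 2022) or compressible gradients (Cai, McKenzie, Yin and Zhang, 2022).

Our purpose is to show that a full gradient per iteration is unnecessary, even when gradients are dense and only $f$ itself can be evaluated. The table gives the factor multiplying $\epsilon^{-3/2}$, up to constants.

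| Nonconstant Hessian entries | Cartis et al., positions known | Later methods, positions known | This paper, positions unknown |
|---|---|---|---|
| $O(1)$ per row | $n$ | $n$ | $n^{3/4}$ |
| at most $q$ per row | $nq$ | $nq^{1/3}$ | $\min[n^{3/4}q,\ n^{5/6}q^{2/3},\ nq^{1/3}]$ |
| band of width $b$ | $nb$ | $nb^{1/3}$ | $\min[(nb)^{3/4},\ n^{5/6}b^{1/2}]$ |
| all | $n^2$ | $n^{4/3}$ | $n^{4/3}$ |

The order improves whenever $q=o(\sqrt n)$ or $b=o(n)$. We claim no gain over the later methods in the last row.

Section 2 describes an accelerated step that tolerates inexact derivatives, and Section 3 shows how to supply these derivatives cheaply. The complete algorithm and our main theorem are in Section 4. Section 5 proves the lower bound, and Section 6 discusses the results.

## 2 An accelerated step with inexact derivatives

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. Arithmetic and function values are exact. Our assumptions are as follows.

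**A.1:** The function $f$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|$ for all $x,y\in\mathbb R^n$.

**A.2:** The gap $\Delta=f(x_0)-\inf f$ at the starting point $x_0$ is finite.

**A.3:** A number $\bar L>0$ with $\bar L\ge L_H$ is known.

As in Cartis et al. (2010), the last assumption only serves to make the stopping test reliable, and $\bar L$ does not appear in our bounds. We do not need the gradient to be bounded or Lipschitz continuous.

The step below is not new in substance. It combines the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona (2023) with an extragradient update, as in Jiang, Mokhtari and Patitucci (2025) and Chen et al. (2026). We prove the version with gradient errors that we need. Given an estimate $\sigma>0$ of $L_H$ and an integer $K\ge1$, let

$$R=\frac14\sqrt{\frac{\epsilon}{\sigma}},\qquad \lambda=4\sigma RK^2=\frac{\epsilon K^2}{4R},\qquad \mathcal B=\{s:\|s\|\le R/K\}.\tag{2.1}$$

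> **Algorithm 2.1: Accelerated step from $x$**
>
> **Step 0:** Set $y_0=x$, $v_0=0$ and $j=0$.
>
> **Step 1:** Obtain an estimate $p_j$ of $\nabla f(y_j+\frac12v_j)$. If $j=0$, also obtain a symmetric estimate $B$ of $\nabla^2f(x)$.
>
> **Step 2:** Compute a minimizer $s_j$ over $\mathcal B$ of
> $$\langle p_j,s\rangle+\tfrac14\langle s-v_j,B(s-v_j)\rangle+\tfrac12\lambda\|s-v_j\|^2 .$$
>
> **Step 3:** Obtain an estimate $g_j$ of $\nabla f(u_j)$, where $u_j=y_j+\frac12s_j$.
>
> **Step 4:** Set $y_{j+1}=y_j+s_j$, and let $v_{j+1}$ be the projection of $v_j-g_j/\lambda$ onto $\mathcal B$. Increase $j$ by one, and go to Step 1 if $j<K$.
>
> **Step 5:** Return $x^+=y_K$ and $\bar u=\frac1K\sum_{j<K}u_j$.

**Lemma 2.1** *Suppose that **A.1** holds, that $\sigma\ge L_H$, that all gradient estimates have error at most $\epsilon/16$, and that $\|B-\nabla^2f(x)\|\le\lambda/2$. Then*

$$f(x^+)\le f(x)-\tfrac18\epsilon R\qquad\text{or}\qquad\|\nabla f(\bar u)\|\le\tfrac12\epsilon .$$

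**Proof.** Let $h_j=p_j+\frac12B(s_j-v_j)$. All estimates are taken within distance $R$ of $x$, where the Hessian differs from $B$ by at most $\lambda/2+\sigma R\le\lambda$. Hence $\|g_j-h_j\|\le\frac12\lambda\|s_j-v_j\|+\frac18\epsilon$, and so

$$\|g_j-h_j\|^2\le\tfrac12\lambda^2\|s_j-v_j\|^2+\tfrac1{32}\epsilon^2.\tag{2.2}$$

For $v\in\mathcal B$, the first-order optimality conditions for $v_{j+1}$ and $s_j$, and Young's inequality, give respectively

$$\begin{aligned}
\langle g_j,v_{j+1}-v\rangle&\le\tfrac\lambda2\left(\|v_j-v\|^2-\|v_{j+1}-v\|^2-\|v_{j+1}-v_j\|^2\right),\\
\langle h_j,s_j-v_{j+1}\rangle&\le\tfrac\lambda2\left(\|v_{j+1}-v_j\|^2-\|s_j-v_j\|^2-\|s_j-v_{j+1}\|^2\right),\\
\langle g_j-h_j,s_j-v_{j+1}\rangle&\le\tfrac1{2\lambda}\|g_j-h_j\|^2+\tfrac\lambda2\|s_j-v_{j+1}\|^2 .
\end{aligned}$$

Adding these inequalities and using (2.2), we find

$$\langle g_j,s_j-v\rangle\le\tfrac\lambda2\left(\|v_j-v\|^2-\|v_{j+1}-v\|^2\right)+\frac{\epsilon^2}{64\lambda}.$$

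Let $\bar g=\frac1K\sum_jg_j$, and choose $v$ to minimize $\langle\bar g,v\rangle$ over $\mathcal B$. Summing over $j$ yields

$$\sum_j\langle g_j,s_j\rangle\le-R\|\bar g\|+\tfrac18\epsilon R+\tfrac1{16}\epsilon R .$$

Taylor expansion about $u_j$ gives $f(y_{j+1})-f(y_j)\le\langle\nabla f(u_j),s_j\rangle+\sigma\|s_j\|^3/24$. Since $\sigma R^2=\epsilon/16$ and the gradient errors contribute at most $\epsilon R/16$,

$$f(x^+)-f(x)\le-R\|\bar g\|+\left(\tfrac14+\tfrac1{384}\right)\epsilon R .$$

If the first alternative fails, then $\|\bar g\|\le(\frac38+\frac1{384})\epsilon$. Now expand each $\nabla f(u_j)$ about $\bar u$. The linear terms cancel on averaging, and $\frac1K\sum_j\|u_j-\bar u\|^2\le\frac1K\sum_j\|u_j-x\|^2\le R^2$. Therefore

$$\|\nabla f(\bar u)\|\le\|\bar g\|+\tfrac1{16}\epsilon+\tfrac12\sigma R^2\le\tfrac{181}{384}\epsilon<\tfrac12\epsilon .\qquad\square$$

## 3 Finite differences with local updating

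The points at which Algorithm 2.1 requests gradients lie on a short path. The projections of this path on small groups of variables are, on average, much shorter still. We exploit this by keeping an affine model of each group of gradient components, and renewing it only when the variables that affect it have moved far enough. Updates triggered by local change are familiar in the numerical integration of differential equations (Kofman, 2002).

For a stepsize $t>0$ and the coordinate vectors $e_i$, define

$$D_if(x)=\frac{f(x+te_i)-f(x-te_i)}{2t},\qquad D_{ij}f=D_jD_if .$$

These quotients cost two and four evaluations. They are the averages of $\partial_if(x+\alpha e_i)$ and of $\partial_{ij}f(x+\alpha e_i+\alpha'e_j)$ over $\alpha,\alpha'\in[-t,t]$. Under **A.1**, therefore,

$$|D_if-\partial_if|\le\tfrac16L_Ht^2,\qquad|D_{ij}f-\partial_{ij}f|\le2L_Ht.\tag{3.1}$$

A *pattern* is a symmetric subset of $\{1,\dots,n\}^2$ that contains the diagonal. We say that a pattern $E$ *covers* $f$ if $\partial_{ij}f$ is constant for every $(i,j)\notin E$. The full pattern covers every function. Let

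$$B_0=\big(D_{ij}f(x_0)\big)_{i,j}\ \text{ with }t=1,\qquad\varphi(x)=f(x)-\tfrac12\langle x,B_0x\rangle.\tag{3.2}$$

The constant entries of the Hessian are reproduced exactly in $B_0$. Thus, if $E$ covers $f$,

$$\partial_{ij}\varphi\equiv0\quad\text{for all }(i,j)\notin E.\tag{3.3}$$

The function $\varphi$ also satisfies **A.1** and (3.1), and a value of $\varphi$ costs one value of $f$.

Let $P$ be a working pattern, which may fail to cover $f$, and let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$. Define

$$N_a=\{j:(i,j)\in P\text{ for some }i\in I_a\},$$

and let $\pi_a$ be the projection that sets the coordinates outside $N_a$ to zero. We use three counts:

- $q=q(P)$ is the largest number of entries in a row of $P$;
- $b$ is the largest size of a group $I_a$;
- $d$ is the largest number of sets $N_a$ that contain a common index.

In particular,

$$\sum_a\|\pi_as\|^2\le d\|s\|^2\quad\text{for all }s.\tag{3.4}$$

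Put

$$\theta=\frac{qd}{\sqrt m},\qquad\omega=mb\,\min\big[\theta^{1/2},\theta^{1/3}\big].\tag{3.5}$$

We always use a partition that minimizes $\omega$, and denote the minimum by $\omega(P)$. Choosing this partition needs no evaluations of $f$. The quantity $\omega(P)$ cannot decrease when $P$ is enlarged. Moreover,

$$n^{3/4}\le\omega(P)\le n\,q(P)^{1/3}.\tag{3.6}$$

The first inequality follows from $mb\ge n$ and $\theta\ge n^{-1/2}$, and the second from the partition with $m=1$.

With $R$ as in (2.1) and $\gamma=\max[\theta^{1/2},\theta^{2/3}]$, we set

$$K=\lceil\theta^{1/3}\rceil,\qquad\delta_H=\frac{\gamma R}{\sqrt d},\qquad\delta_g=\frac{R\sqrt d}{2\gamma\sqrt m},\qquad t=\frac{\delta_g}{8n}.\tag{3.7}$$

Then $\gamma\le K^2$ and $\omega=mb\theta/\gamma$. We also have $\delta_g\le\delta_H$, because $\gamma^2\ge\theta\ge d/\sqrt m$. Finally, (3.6) implies $K\le2q^{1/3}$.

For each group $a$ we store two points $w_a$ and $z_a$, a vector $c_a$, and an $|I_a|\times n$ matrix $H_a$.

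> **Algorithm 3.1: Derivative estimates at $x$**
>
> **Step 1:** For each $a$ such that $z_a$ is undefined or $\|\pi_a(x-z_a)\|>\delta_H$, set $z_a=x$ and recompute $H_a$. For $i\in I_a$, its $(i,j)$ entry is $D_{ij}\varphi(x)$ if $(i,j)\in P$, and zero otherwise.
>
> **Step 2:** For each $a$ such that $w_a$ is undefined or $\|\pi_a(x-w_a)\|>\delta_g$, set $w_a=x$ and $c_a=(D_i\varphi(x))_{i\in I_a}$.
>
> **Step 3:** Let $H$ be the matrix with row blocks $H_a$. Return
> $$g=B_0x+\big(c_a+H_a(x-w_a)\big)_{a=1}^m,\qquad B=B_0+\tfrac12(H+H^T).$$

Since $P$ may be wrong, we need a condition that can be checked and that guarantees accuracy. Call a pair $(a,y)$ *consistent* if, for all $i\in I_a$ and all $j$,

$$D_i\varphi(y)=D_i\varphi(\pi_ay),\qquad D_{ij}\varphi(y)=D_{ij}\varphi(\pi_ay),\qquad D_{ij}\varphi(y)=0\ \text{ if }(i,j)\notin P.\tag{3.8}$$

A call of Algorithm 3.1 at $x$ is *consistent* if $(a,x)$, $(a,w_a)$ and $(a,z_a)$ are consistent for all $a$, where $w_a$ and $z_a$ are the points stored at Step 3.

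**Lemma 3.1** *Suppose that **A.1** holds and that $\sigma\ge L_H$. Then a consistent call returns estimates satisfying*

$$\|g-\nabla f(x)\|\le\tfrac1{16}\epsilon,\qquad\|B-\nabla^2f(x)\|\le\tfrac12\lambda .$$

**Proof.** By (3.1) and (3.7), the full vector of first differences and the full matrix of second differences have errors at most

$$\eta_1=\tfrac1{12}\sigma\delta_g\delta_H\qquad\text{and}\qquad\eta_2=\tfrac14\sigma\delta_H$$

in norm, at any point.

Fix $a$, and let $x',w',z'$ be the images of $x,w_a,z_a$ under $\pi_a$. Then $\|x'-w'\|\le\delta_g$ and $\|x'-z'\|\le\delta_H$, so **A.1** gives

$$\|\nabla\varphi(w')+\nabla^2\varphi(z')(x'-w')-\nabla\varphi(x')\|\le\sigma\left(\delta_H+\tfrac12\delta_g\right)\delta_g\le\tfrac32\sigma\delta_g\delta_H .$$

Let a subscript $I_a$ select the rows in $I_a$. Consistency has three consequences:

- $c_a$ is within $\eta_1$ of $\nabla\varphi(w')_{I_a}$;
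- $H_a$ is within $\eta_2$ of $\nabla^2\varphi(z')_{I_a}$;
- $\nabla\varphi(x')_{I_a}$ is within $2\eta_1$ of $\nabla\varphi(x)_{I_a}$.

Since $H_a(x-w_a)=H_a(x'-w')$, we obtain

$$\|c_a+H_a(x-w_a)-\nabla\varphi(x)_{I_a}\|\le3\eta_1+\eta_2\delta_g+\tfrac32\sigma\delta_g\delta_H=2\sigma\delta_g\delta_H .$$

Summing the squares over $a$ gives $\|g-\nabla f(x)\|\le2\sqrt m\,\sigma\delta_g\delta_H=\sigma R^2=\epsilon/16$.

Now let $\widetilde H=(D_{ij}\varphi(x))_{i,j}$. By consistency, $H_a-\widetilde H_{I_a}$ vanishes outside the columns in $N_a$ and has norm at most $2\eta_2+\sigma\|x'-z'\|\le\frac32\sigma\delta_H$. Inequality (3.4) then gives $\|H-\widetilde H\|\le\frac32\sqrt d\,\sigma\delta_H$. Consequently,

$$\|H-\nabla^2\varphi(x)\|\le\tfrac32\sqrt d\,\sigma\delta_H+\eta_2\le2\sigma R\gamma\le\tfrac12\lambda .$$

Symmetrization does not increase this error. □

An inconsistent call is also useful, because it exposes an entry missing from $P$. Detecting interactions between variables by comparing differences is the idea behind differential grouping (Omidvar, Li, Mei and Yao, 2014).

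**Lemma 3.2** *Suppose that $E$ covers $f$. With $O(n^2)$ evaluations one can either verify that a given call is consistent or find an element of $E\setminus P$. The procedure does not use $E$.*

**Proof.** Checking (3.8) for one pair costs $O(n|I_a|)$ evaluations, so checking the whole call costs $O(n^2)$. If the third equality fails, then $(i,j)\in E\setminus P$ by (3.3).

If one of the first two fails, pass from $y$ to $\pi_ay$ by setting one coordinate to zero at a time, recomputing the offending quotient each time. With $O(n)$ evaluations we find an index $l\notin N_a$ at which its value changes. Then $\partial_i\varphi$ depends on $x_l$, so $(i,l)\in E$ by (3.3). Since $l\notin N_a$, we have $(i,l)\notin P$. □

We now bound the cost of the estimates. This bound holds whether or not the calls are consistent.

**Lemma 3.3** *Fix $P$ and $\sigma$. Suppose that Algorithm 2.1 is executed $k$ times, each execution after the first starting at the point $x^+$ returned by the previous one. If Algorithm 3.1 supplies the estimates, they cost at most $6nq+16\,\omega(P)k$ evaluations.*

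**Proof.** There are $2Kk$ calls, and consecutive calls are made at points at most $R/K$ apart. The polygon through these points therefore has length at most $2Rk$. Let $\ell_a$ be the length of its image under $\pi_a$. Applying (3.4) and the Cauchy–Schwarz inequality to each edge gives

$$\sum_a\ell_a\le2Rk\sqrt{md}.\tag{3.9}$$

The first call costs at most $4nq+2n\le 6nq$ evaluations. Afterwards, $H_a$ is recomputed at most $\ell_a/\delta_H$ times, each time with at most $4bq$ evaluations. By (3.9), the total for Step 1 is at most

$$\frac{8bqRk\sqrt{md}}{\delta_H}=\frac{8mb\theta}{\gamma}\,k=8\omega k .$$

Similarly, the total for Step 2 is at most $4bRk\sqrt{md}/\delta_g=8mb\gamma k$. This equals $8\omega k$ if $\theta\le1$. If $\theta>1$, we use instead that Step 2 costs at most $2n$ evaluations per call. Its total is then at most $4nKk\le8n\theta^{1/3}k\le8\omega k$. □

## 4 A derivative-free algorithm and its oracle complexity

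The complete method takes accelerated steps for as long as they decrease $f$ sufficiently. When a step fails, the method stops, enlarges the pattern, or increases $\sigma$. We call it LFD, for local finite differences.

> **Algorithm 4.1: LFD**
>
> **Step 0:** Given are $x_0$, $\epsilon>0$, $\sigma_0>0$ and a pattern $P_0$, which is the diagonal if nothing is known about $f$. Compute $f(x_0)$ and $B_0$. Set $x=x_0$, $\sigma=\sigma_0$ and $P=P_0$.
>
> **Step 1:** Choose a partition attaining $\omega(P)$, define the parameters by (2.1) and (3.7), and discard the data stored by Algorithm 3.1.
>
> **Step 2:** Run Algorithm 2.1 from $x$, with estimates from Algorithm 3.1, to obtain $x^+$ and $\bar u$.
>
> **Step 3:** If $f(x^+)\le f(x)-\frac18\epsilon R$, the iteration is *successful*: set $x=x^+$ and go to Step 2.
>
> **Step 4:** Compute $(D_if(\bar u))_{i=1}^n$ with stepsize $(\epsilon/(\bar L\sqrt n))^{1/2}$. If its norm is at most $\frac34\epsilon$, stop and return $\bar u$.
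>
> **Step 5:** Apply Lemma 3.2 to the $2K$ calls made in the latest execution of Step 2. If an entry $(i,j)$ is found, add $(i,j)$ and $(j,i)$ to $P$. Otherwise replace $\sigma$ by $4\sigma$. Go to Step 1.

Let $E$ be any pattern that covers $f$ and contains $P_0$. Define

$$L=\max[L_H,\sigma_0],\qquad\nu=|E\setminus P_0|+\lceil\log_4(L/\sigma_0)\rceil.\tag{4.1}$$

**Lemma 4.1** *Suppose that **A.1** and **A.3** hold. Then any point returned by Algorithm LFD satisfies $\|\nabla f(\bar u)\|\le\epsilon$. Throughout the run, $P\subseteq E$ and $\sigma\le4L$. Step 5 is executed at most $\nu$ times.*

**Proof.** By (3.1), the vector computed in Step 4 has error at most $\epsilon/6$. This proves the first claim. It also shows that the algorithm stops in Step 4 whenever $\|\nabla f(\bar u)\|\le\epsilon/2$.

Hence both alternatives of Lemma 2.1 have failed whenever Step 5 is reached. If all $2K$ calls were consistent, Lemmas 2.1 and 3.1 force $\sigma<L_H$. So $\sigma$ is increased only when it is below $L_H$, which happens at most $\lceil\log_4(L/\sigma_0)\rceil$ times and leaves $\sigma\le 4L$. By Lemma 3.2, every other execution of Step 5 adds new elements of $E$ to $P$. □

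We can now state our main result.

**Theorem 4.2** *Suppose that **A.1–A.3** hold, and let $E$ be any pattern that covers $f$ and contains $P_0$. Then Algorithm LFD returns a point with $\|\nabla f(\bar u)\|\le\epsilon$ after at most $64\sqrt L\,\Delta\,\epsilon^{-3/2}$ successful iterations and at most*

$$1088\;\omega(E)\,\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\kappa\,n^2\left(1+\nu\,q(E)^{1/3}\right)\tag{4.2}$$

*evaluations of $f$. Here $\kappa$ is an absolute constant, and $L$ and $\nu$ are given by (4.1). The second term does not depend on $\epsilon$.*

**Proof.** Since $\sigma\le4L$, a successful iteration decreases $f$ by at least $\epsilon R/8\ge\epsilon^{3/2}/(64\sqrt L)$. The other iterations leave $x$ unchanged, so **A.2** gives the bound on successful iterations. By Lemma 4.1 there are at most $\nu+1$ other iterations. The algorithm therefore stops, and its output has the stated accuracy.

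Lemma 3.3 applies to each sequence of iterations that follows an execution of Step 1, and $\omega(P)\le\omega(E)$. Steps 2 and 3 thus cost at most $6n^2$ evaluations per execution of Step 1, plus $16\omega(E)+1\le17\omega(E)$ per iteration. The successful iterations give the first term of (4.2).

By (3.6), the remaining iterations and Steps 0, 1 and 4 account for $O((1+\nu)n^2)$ evaluations. Each execution of Step 5 costs $O(Kn^2)=O(q(E)^{1/3}n^2)$. □

**Corollary 4.3** *Let $q=q(E)$. Then*

$$\omega(E)\le\min\left[n^{3/4}q,\ n^{5/6}q^{2/3},\ nq^{1/3}\right].\tag{4.3}$$

*If, for some ordering of the variables and some integer $b\le n$, all $(i,j)\in E$ satisfy $|i-j|<b$, then*

$$\omega(E)\le5\min\left[(nb)^{3/4},\ n^{5/6}b^{1/2}\right].\tag{4.4}$$

**Proof.** The partition into single indices has $m=n$, $d=q$ and $\theta=q^2/\sqrt n$. Together with (3.6), this gives (4.3). For (4.4), use $m=\lceil n/b\rceil$ groups of $b$ consecutive indices, the last possibly smaller. Then $mb\le2n$, $q\le2b$ and $d\le3$, so that $\theta\le6b^{3/2}/\sqrt n$. □

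Thus, when each row of the Hessian has a bounded number of nonconstant entries, the leading term of the evaluation count is

$$O\left(n^{3/4}\epsilon^{-3/2}\right).$$

For small $\epsilon$ and large $n$, an iteration then costs less on average than one finite-difference gradient. The Hessian itself may be dense. For instance, $q=1$ for $f(x)=\frac12\|Ax-y\|^2+\sum_i\phi_i(x_i)$, whatever the matrix $A$. If a covering pattern is supplied as $P_0$ and $\sigma_0\ge L_H$, we may take $\nu=0$, and the second term of (4.2) is $O(n^2)$.

## 5 A lower bound

We next show that the exponent $3/4$ cannot be reduced. The hard function is a sum of many independent functions of few variables. Each summand forces the algorithm to discover a long sequence of hidden sign vectors in order. A small random perturbation prevents one function value from revealing many of them.

Chains of this kind come from Carmon, Duchi, Hinder and Sidford (2020). A hierarchy of registers of increasing scale, which keeps the dimension logarithmic, is used by Wu et al. (2026). Limiting the information in a real measurement by Gaussian noise is a device from sparse recovery (Price and Woodruff, 2011). The argument below is self-contained. Its notation is local to this section, and all implied constants are absolute.

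Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth nondecreasing $\Phi\ge0$ whose derivative has compact support and satisfies $\Phi'\ge1$ on $[-3,2]$. Let $\chi(t)=\int_0^{|t|}\Psi(r-2)\,dr$. Then

$$\Phi'(t)-\chi'(t)\ge1\quad\text{for all }t\le2.\tag{5.1}$$

Let $1\le k\le p$ be integers, and put $J=2^k$ and $s_h=2^{h/2}$. A point of $\mathbb R^{(2k+1)p}$ consists of *registers* $z_0,y_1,z_1,\dots,y_k,z_k\in\mathbb R^p$, where the subscript is the *level* of the register. A *key* is a vector in $\{-1,1\}^p$. A point *shows* a key if that key is the sign vector of one of its registers. For a key $w$, a level $h$ and $a\in\{0,1\}$, define the *gates* and the *push* by

$$G^a_{w,h}(y)=\prod_{i=1}^p\Psi\!\left(\frac{w_iy_i}{s_h}-a\right),\qquad Q_{w,h}(y)=s_h\sum_{i=1}^p\Phi\!\left(\frac{w_iy_i}{s_h}\right).$$

A gate vanishes unless $w$ is the sign vector of $y$. The push lies between $0$ and $\bar Q_h=ps_h\sup\Phi$. Set $A_0=\bar Q_0$ and, for $h\ge1$, set $c_h=A_{h-1}+\bar Q_h$ and $A_h=2c_h+\bar Q_h$.

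Given keys $u=(u_1,\dots,u_J)$, attach them in order to the leaves of a complete binary tree of height $k$. Every other node inherits the key of its last leaf. For the $j$th leaf $v$, let $W_v=Q_{u_j,0}(z_0)$. Now let $v$ be a node of height $h\ge1$, whose left and right children $v'$ and $v''$ have keys $w'$ and $w''$. Put $\beta=G^1_{w',h}(y_h)$ and

$$\begin{aligned}
W_v={}&(1-\beta)\left[W_{v'}+G^0_{w',h-1}(z_{h-1})\,Q_{w',h}(y_h)\right]\\
&+\beta\left[c_h+W_{v''}+G^0_{w'',h-1}(z_{h-1})\,Q_{w'',h}(z_h)\right]+G^0_{w',h}(y_h)\,Q_{w',h}(y_h).
\end{aligned}\tag{5.2}$$

Informally, completing the left subtree pushes $y_h$ towards $w'$. This switches the lower registers to the right subtree, whose completion pushes $z_h$ towards $w''$.

Let $C$ be the sum of $s_h\chi(\zeta/s_h)$ over all coordinates $\zeta$ of all registers, where $h$ is the level of the register. Finally, let $F_u=C-W_{\rm root}$.

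**Lemma 5.1** *The functions $F_u$ have the following properties.*

1. *$F_u(0)-\inf F_u=O(pJ)$, and $\|\nabla^3F_u\|=O(p^{5/2})$ everywhere.*
2. *If $\|\nabla F_u(x)\|<1$, then $x$ shows $u_J$.*
3. *For each $j$ there is a function $F_u^{(j)}$, determined by $u_1,\dots,u_j$, that agrees with $F_u$ at every point showing none of $u_j,\dots,u_J$.*
4. *There is a list of $5J2^{p(k+1)}$ smooth functions, independent of $u$, such that every $W_{\rm root}$ is the sum of a sublist. These functions and their first three derivatives are bounded by $2^{O(p)}$.*

**Proof.** (1) By induction, the first bracket of (5.2) lies in $[0,c_h]$, the second lies in $[c_h,2c_h]$, and $0\le W_v\le A_h$. The recurrence $A_h=2A_{h-1}+3\bar Q_h$ gives $A_h=O(p2^h)$. Since $C\ge0=C(0)$, the bound on the gap follows.

For $r\le3$, the $r$th derivative of a gate of level $h$ has norm $O(p^{r/2}s_h^{-r})$, and that of a push has norm $O(p^{1+r/2}s_h^{1-r})$. Let $a_r(h)$ be the supremum of $\|\nabla^rW_v\|/p^{1+r/2}$ over all points and all nodes of height $h$. The functions $W_{v'}$ and $W_{v''}$ enter (5.2) as a convex combination, so Leibniz's rule gives, for $1\le r\le3$,

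$$a_r(h)\le a_r(h-1)+O\Big(s_h^{2-r}+\sum_{i<r}a_i(h-1)\,s_h^{i-r}\Big).$$

Starting from $a_0(h)=O(s_h^2)$, we obtain in turn $a_1(h)=O(s_h)$, $a_2(h)=O(h+1)$ and $a_3(h)=O(\sum_{i\le h}(i+1)/s_i)=O(1)$. The function $C$ is separable and satisfies $\|\nabla^3C\|=O(1)$.

(2) Say that a register $y$ of level $h$ is *saturated at* $w$ if $w_iy_i>2s_h$ for all $i$. Both gates for $w$ then equal one. We prove the following claim by induction on $h$.

*Let $v$ have height $h$ and key $w$, and let $S(z_h)$ be smooth and nondecreasing in each $w_iz_{h,i}$. Suppose that, at some point, all partial derivatives of $W_v+S-C$ in the registers of levels at most $h$ have modulus below one. Then $z_h$ is saturated at $w$.*

For $h=0$ this follows from (5.1). Let $h\ge1$. The second bracket of (5.2) is at least the first. Hence the derivative with respect to $w'_iy_{h,i}$ is at least $\mu\Phi'(t_i)-\chi'(t_i)$, where $t_i=w'_iy_{h,i}/s_h$ and

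$$\mu=(1-\beta)\,G^0_{w',h-1}(z_{h-1})+G^0_{w',h}(y_h).$$

If $\beta>0$, the second term of $\mu$ equals one. If $\beta=0$, we hold $y_h$ and $z_h$ fixed and apply the claim to $v'$, with the other term of the first bracket in the role of $S$. This shows that $z_{h-1}$ is saturated at $w'$, so the first term of $\mu$ equals one. In both cases $\mu\ge1$, and (5.1) forces $y_h$ to be saturated at $w'$. Thus $\beta=1$.

Applying the claim to $v''$ in the same way shows that $z_{h-1}$ is saturated at $w''=w$. The push on $z_h$ therefore has coefficient one, and (5.1) forces $z_h$ to be saturated at $w$. This proves the claim, and (2) is its case at the root with $S=0$.

(3) Replace by zero every gate whose key is that of a leaf of index at least $j$. This does not change the value at a point showing none of $u_j,\dots,u_J$. Consider a push with key $u_i$, where $i>j$. At an internal node it is multiplied by a gate for $u_i$. At the $i$th leaf it is multiplied by the factor $\beta$ of the lowest common ancestor of leaves $i-1$ and $i$, which is a gate for $u_{i-1}$. So all dependence on $u_i$ disappears.

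(4) Unfold the recursion (5.2), leaving the factors $1-\beta$ unexpanded. This gives one term per leaf and four per internal node. Each term has at most $k+2$ factors and involves at most $k+1$ keys. List each term with every possible value of its keys, and pad the list with zeros. The estimates in (1) bound these functions and their first three derivatives by $J$ times a polynomial in $p$. □

**Theorem 5.2** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Given $L,\Delta,\epsilon>0$, let $\tau=\sqrt L\,\Delta\,\epsilon^{-3/2}$ and $\ell=\log(2+n\tau)$, and suppose that*

$$n\ge\kappa_1\ell^2,\qquad\tau\ge\kappa_1n^{1/4}\ell^2 .$$

*Then there is a block-diagonal pattern, with blocks of order at most $\kappa_1\ell^2$, for which the following holds. Consider the functions that have $L_H\le L$, satisfy $f(0)-\inf f\le\Delta$, and have Hessians vanishing outside this pattern. If a possibly randomized algorithm finds a point with $\|\nabla f\|\le\epsilon$ with probability at least $\frac12$ for each of them, then its worst-case number of function evaluations is at least*

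$$\kappa_2\,\frac{n^{3/4}}{\ell^5}\,\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}.\tag{5.3}$$

**Proof.** Put $p=\lceil10\log_2(n\tau)\rceil$ and $m=\lfloor n/(3p^2)\rfloor$. Let $k$ be the largest integer such that $J=2^k$ satisfies

$$\kappa_3\,p^{9/4}m^{1/4}J\le\tau,\tag{5.4}$$

where the absolute constant $\kappa_3\ge1$ is fixed below. If $\kappa_1$ is large enough, then $p$ is large, $m\ge1$, $1\le k\le p$ and $mJ\le2^{p/10}$.

*The random function.* Take $m$ disjoint blocks $x^1,\dots,x^m$ of $(2k+1)p$ consecutive variables. The remaining variables are not used. Draw independent uniform keys $u_j^a$ for $a\le m$ and $j\le J$.

Let $\psi_1,\dots,\psi_M$ be the functions of Lemma 5.1(4) for all the blocks, so that $M=5mJ2^{p(k+1)}$. Let $Z=2^{O(p)}$, with $Z\ge1$, bound them and their first three derivatives. For an independent standard Gaussian vector $\xi\in\mathbb R^M$ and $\eta=1/(100MZ)$, define

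$$F(x)=\sum_aF_{u^a}(x^a)-\eta\langle\xi,\psi(x)\rangle=\sum_aC(x^a)-\langle c(u)+\eta\xi,\psi(x)\rangle,\tag{5.5}$$

where $c(u)\in\{0,1\}^M$ depends only on the keys.

By Markov's inequality, the event $\mathcal G=\{\eta Z\|\xi\|_1\le\frac1{10}\}$ has probability at least $0.9$. On $\mathcal G$, the function $F$ has gap $O(mpJ)$ and a block-diagonal Hessian with Lipschitz constant $O(p^{5/2})$. We use the gradient tolerance $\sqrt m/2$ for $F$.

Rescaling the variables and the function leaves the quantity $\sqrt L\,\Delta\,\epsilon^{-3/2}$ invariant. For the bounds just given, this quantity is $O(p^{9/4}m^{1/4}J)$. With $\kappa_3$ large enough in (5.4), a fixed rescaling therefore maps the tolerance to $\epsilon$ and, on $\mathcal G$, maps $F$ into the class of the theorem.

Count the output as one further query. An algorithm as in the theorem then queries a point with $\|\nabla F\|\le\sqrt m/2$, while $\mathcal G$ holds, with probability at least $0.45$. By fixing its random seed we may assume that it is deterministic. Suppose that it makes $N\le mJ$ queries, whatever answers it receives.

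Say that $u_j^a$ is *hit* by a query $x$ if $x^a$ shows $u_j^a$. A sequence of $N$ queries that is independent of $u_j^a$ hits it with probability at most

$$\rho=N(2k+1)2^{-p}\le2^{-p/2}.$$

*Keys are hit in order.* Call it a *skip* if a query hits some $u_j^a$, with $j\ge2$, although no earlier query has hit $u_{j-1}^a$. Suppose that the first query producing a skip does so at $(a,j)$. Then no earlier query has hit any of $u_{j-1}^a,\dots,u_J^a$.

By Lemma 5.1(3), the algorithm makes the same queries, up to and including this one, when $F_{u^a}$ is replaced by $F_{u^a}^{(j-1)}$ in the first expression of (5.5). The modified run is independent of $u_j^a$. A union bound over $(a,j)$ shows that a skip has probability at most $mJ\rho\le0.1$.

On $\mathcal G$, the inequality $\|\nabla F(x)\|\le\sqrt m/2$ implies $\sum_a\|\nabla F_{u^a}(x^a)\|^2<m/2$. By Lemma 5.1(2), $x$ then hits the last key of more than half of the blocks. In the absence of a skip, all keys of these blocks have been hit. Let $\mathcal H$ be the event that at least $mJ/2$ keys are hit. We have shown that

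$$\mathbb P(\mathcal G\cap\mathcal H)\ge0.35.\tag{5.6}$$

*Few values cannot reveal many keys.* By (5.5), the $i$th query $x_i$ measures the inner product of $c(u)+\eta\xi$ with $\psi(x_i)$. Use the Gram–Schmidt process, with a fixed rule in the case of linear dependence, to choose orthonormal vectors $r_1,\dots,r_N\in\mathbb R^M$ such that $\psi(x_i)\in\operatorname{span}(r_1,\dots,r_i)$. Put $Y_i=\langle r_i,c(u)+\eta\xi\rangle$. Then $x_i$ and $r_i$ are functions of $Y_1,\dots,Y_{i-1}$.

Given $u$ and $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ is Gaussian with variance $\eta^2$. The density of $Y$ given $u$ is therefore at most $\eta^{-N}$. On $\mathcal G$, the vector $Y$ lies in the cube $[-2\sqrt M,2\sqrt M]^N$.

Each fixed vector in this cube determines a fixed sequence of queries. The probability that uniformly drawn keys give at least $mJ/2$ hits for that sequence is at most $2^{mJ}\rho^{mJ/2}\le2^{-pmJ/8}$. Integrating over the cube, we obtain

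$$\mathbb P(\mathcal G\cap\mathcal H)\le\left(\frac{4\sqrt M}{\eta}\right)^N2^{-pmJ/8}\le2^{\kappa_4pkN-pmJ/8}$$

for an absolute constant $\kappa_4\ge1$.

If $N\le mJ/(16\kappa_4k)$, this contradicts (5.6). Hence $N>mJ/(16\kappa_4k)$, which also holds when $N>mJ$. By the maximality of $k$ in (5.4),

$$N=\Omega\left(m^{3/4}\tau\,p^{-13/4}\right)=\Omega\left(n^{3/4}\tau\,p^{-19/4}\right).$$

For large $\kappa_1$, removing the query added for the output only affects the constant. This proves (5.3). □

For the functions in Theorem 5.2, (4.4) gives $\omega(E)=O(n^{3/4}\ell^{3/2})$. The leading term of (4.2) is therefore optimal on this class, up to logarithmic factors. Taking $\tau$ to be a large power of $n$ also excludes every bound of the form $\operatorname{poly}(n)+n^{\alpha}\operatorname{poly}(q)\,\tau$ with $\alpha<3/4$, even for randomized algorithms that know the pattern.

## 6 Discussion and conclusions

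Theorem 4.2 replaces the factor $n^2$ of Cartis et al. (2010) by a quantity $\omega(E)$ between $n^{3/4}$ and $n^{4/3}$. Not knowing the pattern costs only an additive term that is independent of $\epsilon$.

The exponent $3/4$ has a simple origin. Each gradient component must be known to within about $\epsilon/\sqrt n$. An affine model provides this accuracy until the relevant variables have moved by about $\epsilon^{1/2}n^{-1/4}$. The iterates travel a total distance of order $1/\epsilon$, so by (3.9) these local movements add up to order $\sqrt n/\epsilon$. The ratio of the two is $n^{3/4}\epsilon^{-3/2}$.

For band matrices, (4.4) has two regimes, which meet at $b=n^{1/3}$. Below this width, both gradients and Hessians are renewed locally and acceleration is not needed. Above it, the algorithm can afford full gradients, and the gain comes from combining acceleration with local renewal of the Hessian.

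The results have several limitations. We assume a Lipschitz Hessian on all of $\mathbb R^n$, whereas Cartis et al. state their condition along the path of iterates. The tests (3.8) rely on exact arithmetic and would need tolerances in practice. Minimizing (3.5) over all partitions may also be expensive. One can instead use only the $n$ partitions into consecutive groups of a given size. Theorem 4.2 then holds with $\omega$ redefined accordingly, as do (4.3) and, for the given ordering of the variables, (4.4).

Finally, the lower bound uses blocks of polylogarithmic order and determines only the exponent of $n$. We have not shown that it holds for blocks of bounded order, or that the powers of $q$ and $b$ in Corollary 4.3 are optimal.
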